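# Learning the Causal Structure of Domain Shift from Two Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

The invariance that a representation should satisfy depends on the causal structure of the domain shift. Wang and Veitch showed that there are three such structures, and that each implies a distributional invariance. This leaves two questions. Must the structure be known in advance? And does the distributional invariance ever force a representation to discard the spurious factors? We show that both answers depend on whether the label is continuous.

With a continuous label, almost every pair of environments determines its causal structure. Moreover, every measurable representation that satisfies either of the two conditional invariances, even the mismatched one, is counterfactually invariant. No restriction is placed on the dimension, the mixing function, or the complexity of the representation. Here "almost every" refers to an arbitrarily small Gaussian perturbation of the mechanisms, and we find the sharp regularity threshold for such a perturbation to work. With finitely many labels, both conclusions fail for any finite number of environments.

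## 1 Introduction

A predictor may rely on associations that hold at its training sites and nowhere else. A common remedy is to collect data from several environments $E$, and to predict the label $Y$ from a representation $\phi(X)$ that behaves alike in all of them. Wang and Veitch [WV22] gave this practice a causal foundation. In their model, latent spurious factors $Z$ affect part of the input $X$, and the goal is to keep only the unaffected part. Three causal structures are possible, and each calls for its own constraint.

**Anti-causal.** The label causes the invariant part. The constraint is $\phi(X)\perp E\mid Y$.

**Confounded descendant.** The invariant part causes the label through a stable mechanism. The constraint is $Y\perp E\mid\phi(X)$.

**Confounded outcome.** The invariant part has a stable distribution, but the mechanism for the label changes. The constraint is $\phi(X)\perp E$.

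There are two obstacles to using this classification. First, the structure concerns a feature that has not yet been learned, so it is hard to see how one would know it. Second, each constraint is only a relaxation of the goal. A flexible representation might satisfy it exactly by arranging for spurious effects to cancel.

Such cancellations can be excluded in linear models when the environments are in general position. Arjovsky et al. [Arj+19, §4.2] asked for a nonlinear notion of general position that holds almost everywhere, and for an account of when two environments are enough.

We show that a continuous label removes both obstacles. The argument has four steps.

1. We show that the three constraints are the entire observable content of the three causal models. With finitely many labels, it follows that the invariant part is not identified and that the same data can fit all three structures (Theorem 3).
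2. With a continuous label, we prove that two environments almost surely exclude every spurious representation at once, under either conditional constraint (Theorem 6).
3. Our main result is that the same two environments almost surely determine the causal structure. For the first two structures, they also determine the invariant part (Theorem 7). The regularity condition is sharp (Theorem 8).
4. For these two structures, we recover the optimal invariant predictor from two convex programs, without knowing which structure holds (Theorem 9).

Proofs are in the appendix.

## 2 What Can Be Observed in a Causally Invariant Domain Shift

Consider the retinopathy example of [WV22]. The input is a retinal photograph, and the environments are clinics. Lighting and camera wear are spurious factors. The label could be a diagnosis, or it could be a continuous measurement of severity. This choice will decide what can be learned.

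**Invariant part of $X$.** Write $X(z)$ for the input that would be seen if $Z$ were set to $z$. A function $\phi$ is *counterfactually invariant* (CF-invariant) if $\phi(X(z))=\phi(X(z'))$ almost surely for all $z,z'$ [Vei+21]. The *invariant part* $C$ is the feature of $X$ whose functions are exactly the CF-invariant features. It is written $X_z^\perp$ in [WV22]. For a loss $\ell$, the ideal learning problem is

$$\min_{a,\phi}\ \mathbb E\,\ell\big(Y,a(\phi(X))\big)\quad\text{subject to $\phi$ being CF-invariant.}\tag{2.1}$$

**Domain shift.** In a model that is *Causally Invariant with Spurious Associations* (CISA), environments differ only in the law of a latent confounder $U$. By the classification in [WV22], the graph on $U,C,Y$ is one of

$$U\to Y\to C,\qquad U\to C\to Y,\qquad U\to Y\leftarrow C.$$

These are the anti-causal, confounded-descendant and confounded-outcome types. In all three, $Z$ and the rest of $X$ may depend on $U$, $C$ and $Y$.

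Throughout, spaces are standard Borel and features are identified when they agree almost surely. A *representation* is $H=\phi(X)$ for any measurable $\phi$. The law in environment $e$ is $P_e$.

**Definition 1.** A representation $H$ has *signature* (AC) if $H\perp E\mid Y$, signature (CD) if $Y\perp E\mid H$, and signature (CO) if $H\perp E$.

The invariant part has the signature of its type [WV22]. Signatures (AC) and (CO) pass to functions of $H$. Signature (CD) need not: under label shift, even a constant fails it.

**Proposition 2.** *Given finitely many environments and a nonconstant label, $H$ is the invariant part of some CISA model of a given type that generates these environments if and only if $H$ has the signature of that type.*

Thus a spurious representation with the right signature is the true invariant part of another causal model for the same data. No method can distinguish the two models. Questions of identification are therefore questions about which representations have which signatures.

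## 3 Learning the Causal Structure

### 3.1 Finitely Many Labels

For a finite label, let $\mu_{e,y}$ be the law of $X$ given $Y=y$ in environment $e$. We assume that every class occurs in every environment. Put

$$\kappa=\min\Big\{\Big\|\sum_{e,y}a_{e,y}\,\mu_{e,y}\Big\|\ :\ \sum_{e,y}|a_{e,y}|=1\Big\},$$

where the total variation norm is normalized so that probability measures have norm one. Then $\kappa\le1$, and $\kappa>0$ exactly when the class-conditional laws are linearly independent.

**Theorem 3.** *Consider finitely many environments in which the law of $X$ has no atoms.*

1. *Every binary feature of $X$ is the exclusive-or of two binary features with signature (CO). If the label is finite, both can be chosen to have signature (AC) as well.*
2. *Suppose the label takes $L\ge2$ values and $\kappa>0$. Then there are representations with signatures (AC) and (CO), respectively, that are dependent on $Y$ in every environment. For $L=2$, the first can be a classifier with accuracy $(1+\kappa)/2$.*
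3. *If in addition $\sum_y|P_e(y)/P_1(y)-1|\le\kappa^2/49$ for all $e$, there is also such a representation with signature (CD).*

Apply part 1 to a feature that is not a function of $C$. At least one of the two resulting features is spurious and exactly invariant. By parts 2 and 3, any sufficiently diverse classification problem with little label shift has informative explanations of all three causal types.

### 3.2 Continuous Labels

Now let $Y$ take values in $(0,1)$, and consider two environments. Some pairs must be excluded, since two identical environments reveal nothing. We start from an arbitrary *base pair* and perturb its mechanisms slightly at random. This is the sense of "almost every" that underlies prevalence in infinite dimensions [HSY92].

Write $V=(C,Z,X)$. We assume that the base laws $\bar P_1,\bar P_2$ of $(V,Y)$ have positive densities $\bar p_1,\bar p_2$ with respect to $\lambda(dv)\,dy$, for some probability measure $\lambda$.

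**Perturbed mechanisms.** Fix $\alpha\ge1/2$ and consider the Gaussian process

$$B(y)=\sum_{n\ge1}n^{-\alpha-1/2}\,(\xi_n\cos2\pi ny+\xi_n'\sin2\pi ny),\tag{3.1}$$

where the coefficients are independent standard normals. Its Hölder norm of any order below $\alpha$ has finite mean [Kah85]. For $\alpha=1/2$ it is a scaled and centered Brownian bridge. For large $\alpha$ it is many times differentiable.

Let $B_j,B_j'$ be independent copies of $B$. Choose functions $u_j(c,z)$ bounded by one that *determine measures*: a finite signed measure that integrates all of them to zero is zero. Indicators of a countable generating algebra are an example. Choose $u_j'(c)$ in the same way. For any summable $\varepsilon_j\in(0,1]$, however small, set

$$G=\sum_j\varepsilon_j\,u_j(C,Z)\,B_j(Y),\qquad G'=\sum_j\varepsilon_j\,u_j'(C)\,B_j'(Y).$$

Both fields are almost surely bounded.

**Definition 4.** The *spurious perturbation* multiplies the density of environment 1 by $e^{G}/\mathbb E_1[e^{G}\mid C,Y]$. The *label perturbation* of environment $e$ multiplies its density by $e^{G'}/\mathbb E_e[e^{G'}\mid C]$. Each expectation is taken under the law being perturbed, with the Gaussian paths held fixed.

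The first changes only the law of $Z$ given $(C,Y)$. The second changes only the law of $Y$ given $C$.

**Regularity.** After perturbation, let $p_e$, $\pi_e$ and $m_e$ be the densities of $(V,Y)$, $(C,Y)$ and $Y$. Put $w=m_1/m_2$.

**Definition 5.** A function $b(v,y)$ is *$\gamma$-regular* if, for every $\chi\in C_c^\infty(0,1)$, the function $\chi b$ is square integrable and

$$\sum_{n\in\mathbb Z}|n|^{2\gamma}\,\big\|\widehat{\chi b}(\cdot,n)\big\|_{L^2(\lambda)}^2<\infty.$$

Here the hat denotes a Fourier coefficient in $y$. The pair of environments is *$\gamma$-regular* if $p_1$, $p_2$, $wp_2$ and $\pi_1(c,y)\pi_2(c',y)$ are, the last with respect to the product measure on $(c,c')$. It is *regular* if this holds for $\gamma=\alpha-1/2$.

The definition asks for no smoothness in the input. The perturbed pair is almost surely regular in each of the following cases.

- We have $\alpha=1/2$ and, on compact sets of labels, $\|\bar p_e(\cdot,y)\|_{L^2(\lambda)}$ is bounded and the label densities are bounded away from zero. The perturbations preserve these bounds up to constants. So for Brownian perturbations, *no smoothness at all* is needed.
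- On compact sets of labels, $\log\bar p_e(v,\cdot)$ is bounded, uniformly in $v$, in a Hölder norm of order greater than $\alpha-1/2$. Such bounds survive averages, products and division by functions bounded away from zero, and they imply every lower Sobolev bound.

In the second case, the base mechanisms may be rougher than the perturbation. So the results do not rely on recognizing spurious features by their roughness.

**Theorem 6.** *Apply the spurious perturbation to any base pair. Almost surely, if the resulting pair is regular, every representation $H$ with signature (AC) or (CD) satisfies*

$$H\perp Z\mid C,Y\qquad\text{under }P_1.$$

*If $X=g(C,Z)$ for a measurable $g$, every such $H$ is a function of $C$.*

A single null set covers all measurable representations, including those chosen after the perturbation is seen. The function $g$ need not be injective or continuous, and $Z$ may be infinite dimensional. The form $X=g(C,Z)$ means that any noise in the non-invariant part of $X$ is counted in $Z$.

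The idea of the proof is as follows. A conditional invariance is an identity that holds at every value of $y$. We correlate this identity with one high-frequency band of $B_j$. Everything independent of the band averages out, and what remains is the derivative of the identity in the direction of the noise. That derivative is the conditional covariance of the feature with $u_j$, which must therefore vanish. The averaging does not involve the representation, so no bound on its complexity is needed.

We can now state the main result.

**Theorem 7.** *Start from a CISA model with $X=g(C,Z)$, in which $C$ is nonconstant and the law of $(C,Y)$ differs between the two environments. Apply the label perturbation to both environments if the type is confounded descendant, and to environment 1 if it is confounded outcome. Then, for every type, apply the spurious perturbation. Almost surely, if the resulting pair is regular, the following hold.*

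1. *The two laws of $(X,Y)$ determine the type, according to this table.*

| True type | Some nonconstant $H$ has (AC) | Some $H$ has (CD) |
|---|:-:|:-:|
| anti-causal | yes | no |
| confounded descendant | no | yes |
| confounded outcome | no | no |

2. *In the first two rows, the two laws also determine $C$, as the finest representation with the indicated signature. Replacing the constraint in (2.1) by "(AC) or (CD)" leaves the set of feasible predictors unchanged.*

The perturbations preserve the type and the invariant part. The label perturbation is used only for the negative entries in the last two rows.

By Proposition 2, each negative entry excludes *every* competing causal model of that kind, including finely tuned ones. The confounded-outcome type has a different status. By Theorem 3, it cannot be refuted when $X$ is atomless. It is recognized from the absence of the other two signatures.

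### 3.3 The Regularity Threshold

Regularity permits the densities to have half a derivative less than the perturbation. No larger gap is possible.

**Theorem 8.** *Let $0\le\gamma<\alpha-1/2$. There is an anti-causal base model as in Theorem 7 with the following properties. The perturbed pair is almost surely $\gamma$-regular. With probability tending to one as $\sum_j\varepsilon_j\to0$, some binary representation has signature (AC) and is not a function of $C$.*

### 3.4 Summary

**Finite labels leave the problem unidentified.** Exactly invariant spurious features exist for any finite number of environments, and the same data can support all three causal structures.

**A continuous label makes both conditional constraints safe.** With two perturbed environments, the matched constraint gives exactly the ideal predictors. The mismatched constraint loses information or is infeasible, but it admits nothing spurious.

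**Marginal invariance does not benefit.** It never conditions on the label, so Theorem 3 continues to apply to it.

## 4 Insights for Robust Prediction

### 4.1 The invariant predictor can be learned without knowing the structure

Wang and Veitch observed that rebalancing the labels changes the causal structure that a method assumes. Theorem 6 lets us try both choices and keep the one with lower training risk. For squared loss, each choice is a convex problem.

Let $R(f)=\mathbb E_1(Y-f(X))^2$ and $f^*=\mathbb E_1[Y\mid C]$. Fix $M\ge1$. For measurable $f:\mathcal X\to[0,1]$ and $f':\mathcal X\to[0,M]$, and a label weight $\omega\in\{1,w\}$, define

$$D(f,f',\omega)=\sup_t\Big|\mathbb E_1\big[f(X)\mathbf 1_{Y\le t}\big]-\mathbb E_2\big[\omega(Y)f'(X)\mathbf 1_{Y\le t}\big]\Big|.$$

**Theorem 9.** *Apply the spurious perturbation to an anti-causal or confounded-descendant model with $X=g(C,Z)$. In the latter case, assume $dP_1^C/dP_2^C\le M$.*

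1. *Almost surely, if the pair is regular, $f^*$ is the unique minimizer of $R(f)$ subject to $D(f,f',\omega)=0$ for some $f',\omega$. Moreover, if $D(f_n,f_n',\omega_n)\to0$ and $\limsup R(f_n)\le R(f^*)$, then $f_n\to f^*$ in $L^2(P_1)$.*
2. *Let $0<\rho<1/2$. On the event that the pair is $(\alpha-1/2+\rho)$-regular, for each $j$ and $\chi\in C_c^\infty(0,1)$,*

$$\sup_{D(f,f',\omega)\le\delta}\Big|\mathbb E_1\big[\chi(Y)\operatorname{Cov}_1(f,u_j\mid C,Y)\big]\Big|=O_P\big(\delta^{\rho/(\alpha+1+\rho)}\big)\qquad(\delta\to0).$$

The quantity in part 2 is the first-order response of the predictor to a new shift of the spurious factors in direction $\chi u_j$. Its exponent does not depend on the dimension or on a function class.

Part 1 gives a consistent estimator. Take classes for $f$ and $f'$ that contain a pair $(f^*,f')$ with $D=0$. Suppose that $R$ and $D$ can be estimated over these classes with uniform error at most $\delta_n\to0$, with probability tending to one. Minimize $\hat R$ subject to $\hat D\le\delta_n$, once for each weight, and keep the better solution. It satisfies $D\le2\delta_n$ and $R\le R(f^*)+2\delta_n$, so it converges to $f^*$. Both programs are convex if the classes are.

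Since the predictors are bounded, they also converge in every test environment whose input law is absolutely continuous with respect to that of $P_1$.

### 4.2 Further Insights

**Keep the continuous measurement.** If a diagnosis is obtained by thresholding severity, invariance should be enforced with respect to severity. Thresholding first moves the problem from Theorem 6 to Theorem 3.

**An invariant feature is evidence only if it could have been absent.** Apply Theorem 6 with $C$ constant and $Z=X$. For almost every pair of regression environments, no nonconstant representation has either conditional signature. In classification, an informative representation with signature (AC) exists whenever the class-conditional laws are atomless and linearly independent. This bears on the question, raised at the end of [WV22], of how common invariant structure is in practice. Finding such a representation on the training domains of a classification benchmark cannot settle it.

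## 5 Related Work

**Causal structure and invariance.** The three types and their signatures are due to [WV22], building on [Vei+21], where $Z$ is observed. The closest work in aim is Behnam and Wang [BW26]. They select among the same types using kernel penalties, under an assumption that the types are distinguishable. Theorems 3 and 7 give conditions under which this fails and holds. Causal discovery from several environments [PBM16, ML26] concerns graphs on observed variables, whereas here the variable $C$ is itself unknown.

**Recovering invariant features.** Guarantees for linear representations appear in [Arj+19, Wal+21, Che+22, Wan+22, Wu+25]. Of these, [Che+22] also perturbs the environments at random, and [Wan+22] succeeds with two environments in a linear Gaussian model. Nonlinear failures of invariant risk minimization are given in [RRR21]. Theorem 6 answers the general position question of [Arj+19] for invariance of conditional distributions. It makes no claim about invariance of conditional means alone.

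**Nonlinear identifiability.** The result of [Kon+22] uses a number of domains that grows with the latent dimension, and [Li+23] lets label classes contribute to this count. The two-domain result of [SF25] assumes that every event of positive probability not determined by the invariant part changes probability across domains. By Theorem 3, this cannot hold for finitely many atomless domains. Theorem 6 proves that its analogue conditional on a continuous label holds almost surely.

**Proof techniques.** Theorem 3 is an application of Lyapunov convexity in the form of [DWW51]. The property behind Theorem 6 resembles completeness in instrumental variable models [NP03], whose genericity within certain families was studied in [And17]. Recovering the coefficient of a noise from its fine-scale fluctuations is the idea behind quadratic covariation and true roughness [FS13, HP13]. Our lemma uses this idea uniformly over an infinite-dimensional family of identities, while allowing the other terms to be rougher than the noise.

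## 6 Conclusion

The causal structure of a domain shift determines which invariance to enforce. With a continuous label, two environments almost always reveal that structure, and the conditional invariances then exclude all spurious features. With a finite label, no finite number of environments gives these guarantees.

The positive results require overlapping environments, and they do not cover every individual model. For example, an unperturbed linear Gaussian model can have spurious directions that never shift. We have also not recovered the invariant part in the confounded-outcome case, or obtained optimal rates of estimation. The next problem is to quantify how the guarantees emerge as a discrete label becomes finer.

## A Proofs

### A.1 Proof of Proposition 2

Necessity is the local Markov property of the three graphs.

For sufficiency, let $\nu$ be the average of the laws $P_e^X$. There is a measurable $F$ such that, under $\nu$, the pair $(H,X)$ has the law of $(H,F(H,T))$, with $T$ uniform on $[0,1]$ and independent of $H$. After changing $F$ on a null set, $\phi(F(h,t))=h$ for all $t$ and almost all $h$. In environment $e$, give $(H,T,Y)$ the law

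$$\nu^H(dh)\,dt\ \frac{dP_e^X}{d\nu}\big(F(h,t)\big)\ P_e\big(dy\mid X=F(h,t)\big).$$

Then $(F(H,T),Y)\sim P_e$.

Set $U=E$, and generate $H$ and $Y$ in the order prescribed by the type. The signature says exactly that the mechanism which may not involve $U$ does not involve it. Next draw $T$ from its conditional law given $(H,Y,U)$, and put $X=F(H,T)$. Let $Z$ consist of $T$ and a copy of $Y$. The copy only ensures that $Z$ and $Y$ are dependent, as CISA requires.

Functions of $H$ are CF-invariant in this model. Conversely, if $k$ is CF-invariant, then $k(F(H,t))=k(F(H,0))$ almost surely for each $t$. By Fubini's theorem and absolute continuity, $k(X)=k(F(H,0))$ almost surely. So $H$ is the invariant part. ∎

### A.2 Proof of Theorem 3

We use the following theorem [DWW51]. Given finitely many finite atomless measures $\mu_i$, and finitely many measurable functions $k_s\ge0$ with $\sum_sk_s=1$, there is a measurable partition $(A_s)$ with $\mu_i(A_s)=\int k_s\,d\mu_i$ for all $i,s$.

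*Part 1.* Let the $\mu_i$ be the laws $P_e^X$, or the laws $\mu_{e,y}$ if the label is finite. Given an event $A$, choose $A'\subset A$ and $A''\subset A^c$ that carry half the mass of $A$ and of $A^c$, respectively, under every $\mu_i$. The events $A'\cup A''$ and $(A\setminus A')\cup A''$ have probability $1/2$ under every $\mu_i$. Their symmetric difference is $A$.

*Part 2.* The set $\{(\int f\,d\mu_{e,y})_{e,y}:|f|\le1\}$ is compact and convex. Its support function at $a$ is $\|\sum a_{e,y}\mu_{e,y}\|\ge\kappa\|a\|_1$. It therefore contains every array with entries in $[-\kappa,\kappa]$.

Apply the partition theorem to $(1\pm f)/2$. We obtain an event $A$ with any prescribed probabilities $\mu_{e,y}(A)\in[\frac{1-\kappa}2,\frac{1+\kappa}2]$. For (AC), prescribe $\frac{1+\kappa}2$ when $y=1$ and $\frac{1-\kappa}2$ otherwise. For (CO), prescribe $\frac12+\frac\kappa2(\mathbf 1_{y=1}-P_e(Y=1))$, which gives $P_e(A)=1/2$.

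*Part 3.* Put $\epsilon=\kappa/7$ and $\eta_e(y)=P_e(y)/P_1(y)-1$. For $s\in\{\pm1\}^L$, define

$$a_e(s)=2^{-L}\Big(1+\epsilon^{-1}\sum_y\eta_e(y)s_y\Big),\qquad \nu_s(y)=P_1(y)\Big(1+\epsilon s_y-\epsilon\sum_{y'}P_1(y')s_{y'}\Big).$$

These are positive probability vectors in $s$ and in $y$, respectively. Since $\sum_yP_1(y)\eta_e(y)=0$, averaging over the signs gives $\sum_sa_e(s)\nu_s(y)=P_e(y)$.

Let $d_{e,y}(s)=2^La_e(s)\nu_s(y)/P_e(y)-1$. These numbers sum to zero over $s$. Using $\sum_y|\eta_e(y)|\le\epsilon^2$,

$$1-3\epsilon\le\frac{(1-\epsilon)(1-2\epsilon)}{1+\epsilon^2}\le1+d_{e,y}(s)\le\frac{(1+\epsilon)(1+2\epsilon)}{1-\epsilon^2}=1+\frac{3\epsilon}{1-\epsilon}.$$

Hence $|d_{e,y}(s)|\le\kappa/2$. By the argument for part 2, there are functions $|f_s|\le1/2$ with $\int f_s\,d\mu_{e,y}=d_{e,y}(s)$. Apply the partition theorem to

$$k_s=2^{-L}\Big(1+f_s-2^{-L}\sum_{s'}f_{s'}\Big),$$

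and let $H$ be the index of the cell containing $X$. Then $P_e(H=s,Y=y)=a_e(s)\nu_s(y)$. The law of $Y$ given $H=s$ is $\nu_s$ in every environment, and it varies with $s$. ∎

### A.3 Identities can be differentiated along the noise

**Lemma 10.** *Let $\lambda$ be a probability measure. Let $q(v,y,t)\ge0$ be a nonrandom measurable function, twice continuously differentiable in $t$, with $|\partial_tq|\le4q$ and $|\partial_t^2q|\le4q$. With $B$ as in (3.1), put*

$$p(v,y)=q(v,y,B(y)),\qquad\dot p(v,y)=\partial_tq(v,y,B(y)).$$

*Almost surely, if $p$ is $(\alpha-1/2)$-regular, then for every bounded measurable $F(v)$,*

$$\int Fp\,d\lambda=0\ \text{ for a.e. }y\quad\Longrightarrow\quad\int F\dot p\,d\lambda=0\ \text{ for a.e. }y.$$

*Proof.* Write $\tau_n=n^{-\alpha-1/2}$, and let $S_N$ be the part of (3.1) with $N<n\le2N$. It is a stationary Gaussian process, independent of $B-S_N$, with covariance $r_N(y)=\sum_{N<n\le2N}\tau_n^2\cos2\pi ny$. We have

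$$\sigma_N^2:=r_N(0)\asymp N^{-2\alpha},\qquad\int_0^1r_N^2\,dy\asymp\frac{\sigma_N^4}N,\qquad\beta_N:=\|S_N\|_\infty=O_P\big(\sigma_N\sqrt{\log N}\big).$$

The last estimate is the Salem–Zygmund bound for random trigonometric polynomials [Kah85].

Fix $\chi\in C_c^\infty(0,1)$ and set $h_N=\chi S_N/\sigma_N^2$. Let $0\le\rho<1/2$. We claim that, on the event that $p$ is $(\alpha-1/2+\rho)$-regular,

$$\Big\|\int h_N\,p\,dy-\int\chi\,\dot p\,dy\Big\|_{L^2(\lambda)}=o_P(N^{-\rho}).\tag{A.1}$$

All stochastic orders below are restricted to this event. Unmarked norms are $L^2$ norms in the remaining variables.

Let $p_N$ and $\dot p_N$ be $q$ and $\partial_tq$ evaluated at $t=B(y)-S_N(y)$. They are independent of $S_N$. The derivative bound gives $q(v,y,t)\le e^{4|t-t'|}q(v,y,t')$. So when $\beta_N\le1$, Taylor's theorem yields

$$|\dot p_N|\lesssim p,\qquad|p-p_N|+|\dot p-\dot p_N|\lesssim\beta_Np,\qquad|p-p_N-S_N\dot p_N|\lesssim\beta_N^2p.\tag{A.2}$$

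The difference in (A.1) is $T_1+T_2+T_3$, where

$$T_1=\int h_Np_N\,dy,\qquad T_2=\int\Big(\frac{S_N^2}{\sigma_N^2}-1\Big)\chi\dot p_N\,dy,$$

$$T_3=\int\big[h_N(p-p_N-S_N\dot p_N)+\chi(\dot p_N-\dot p)\big]\,dy.$$

Let $\mathbb E'$ denote expectation conditional on $B-S_N$.

*The first term.* By independence of the Gaussian coefficients and Bessel's inequality,

$$\mathbb E'\|T_1\|^2=\sigma_N^{-4}\sum_{N<n\le2N}\tau_n^2\,\|\widehat{\chi p_N}(\cdot,n)\|^2\lesssim N^{2\alpha-1}\Big(\sum_{n>N}\|\widehat{\chi p}(\cdot,n)\|^2+\|\chi(p-p_N)\|^2\Big).$$

By regularity, the sum over $n>N$ is $o(N^{1-2\alpha-2\rho})$. By (A.2), the last squared norm is $O_P(N^{-2\alpha}\log N)$. Thus $\mathbb E'\|T_1\|^2=o_P(N^{-2\rho})$.

*The second term.* The covariance of $S_N(y)^2$ and $S_N(y')^2$ is $2r_N(y-y')^2$. Young's convolution inequality gives

$$\mathbb E'\|T_2\|^2\le2\sigma_N^{-4}\Big(\int_0^1r_N^2\,dy\Big)\|\chi\dot p_N\|^2=O_P(N^{-1}).$$

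*The third term.* By (A.2), when $\beta_N\le1$,

$$\|T_3\|\lesssim(\beta_N^3/\sigma_N^2+\beta_N)\,\|\chi p\|=O_P(N^{-\alpha}\log^{3/2}N).$$

The conditional Markov inequality gives $\Pr(\|T_i\|^2>K\,\mathbb E'\|T_i\|^2)\le1/K$ for $i=1,2$. Since $\rho<1/2\le\alpha$, the three estimates prove (A.1).

Now take $\rho=0$. Along a deterministic subsequence, the left side of (A.1) tends to zero almost surely on the regularity event. Arrange this for each $\chi$ in a countable family that separates locally integrable functions on $(0,1)$. The exceptional null set does not involve $F$.

Outside that set, suppose $\int Fp\,d\lambda=0$ for almost every $y$. Multiply by $h_N$, integrate in $y$, and pass to the limit. This gives $\int\chi\int F\dot p\,d\lambda\,dy=0$ for each $\chi$ in the family, which proves the lemma. ∎

### A.4 Proof of Theorem 6

Let $b$ be $p_2$ or $wp_2$. Neither depends on the spurious perturbation, because that perturbation preserves the law of $Y$. We first show that almost surely, on the regularity event, all bounded $f(v),f'(v)$ satisfy

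$$\int fp_1\,d\lambda=\int f'b\,d\lambda\ \text{ for a.e. }y\quad\Longrightarrow\quad\mathbb E_1[f\mid C,Z,Y]=\mathbb E_1[f\mid C,Y].\tag{A.3}$$

Fix $j$ and condition on all $B_i$ with $i\ne j$. Let $p^0$ be the density of environment 1 when the $j$th term of $G$ is omitted. Put $u=\varepsilon_ju_j$ and, using a regular conditional distribution,

$$q(v,y,t)=p^0(v,y)\,\frac{e^{tu(c,z)}}{\mathbb E^0[e^{tu}\mid C=c,Y=y]}.$$

Then $q(v,y,B_j(y))=p_1(v,y)$. Let $\bar u$ and $s^2$ be the mean and variance of $u$ under the tilted conditional law. We have

$$\partial_tq=(u-\bar u)q,\qquad\partial_t^2q=\big((u-\bar u)^2-s^2\big)q,$$

so the derivative bounds of Lemma 10 hold.

Adjoin a second copy of the space of $v$, on which $q=b$ for all $t$, and give each copy weight $1/2$. Apply the lemma with $F=f$ on the first copy and $F=-f'$ on the second. Under the hypothesis of (A.3), it gives

$$\mathbb E_1\big[f\,(u_j-\mathbb E_1[u_j\mid C,Y])\ \big|\ Y\big]=0.$$

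Equivalently, $\mathbb E_1[u_jd_f\mid Y]=0$, where $d_f=\mathbb E_1[f\mid C,Z,Y]-\mathbb E_1[f\mid C,Y]$. This holds for all $j$ outside one null set. For each Borel set $I$, the signed measure $\mathbb E_1[d_f;\,Y\in I,\ (C,Z)\in\cdot\,]$ therefore annihilates every $u_j$, and so vanishes. Hence $d_f=0$, proving (A.3).

If $H$ has signature (AC), the hypothesis of (A.3) holds with $f=f'=\mathbf 1_{H\in A}$ and $b=wp_2$, for each Borel set $A$.

If $H$ has signature (CD), let $r=dP_1^H/dP_2^H$. This is also the density ratio of $(H,Y)$. The hypothesis then holds with

$$f=\mathbf 1\{H\in A,\ r(H)\le K\},\qquad f'=r(H)f,\qquad b=p_2,\tag{A.4}$$

and we let $K\to\infty$. In both cases, $H\perp Z\mid C,Y$.

Finally, suppose $X=g(C,Z)$. The conclusion of (A.3) then reads $f=k(C,Y)$ for some measurable $k$. Since $p_1>0$, this holds $\lambda(dv)\,dy$-almost everywhere. Fixing one value of $y$ by Fubini's theorem shows that $f$ is a function of $C$. Applying this to a countable family of sets $A$ that generates the Borel sets shows that $H$ is a function of $C$. ∎

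### A.5 Proof of Theorem 7

Condition on $G'$ and apply Theorem 6. Every representation with signature (AC) or (CD) is a function of $C$. In the first two rows, $C$ itself has the indicated signature. This proves part 2 and the two positive entries of the table.

For the negative entries we use the following observation.

(∗) *If $H$ has both (AC) and (CD), then $(H,Y)$ has the same law in both environments.*

Indeed, the density ratio of $(H,Y)$ is then both a function of $Y$ and a function of $H$. By positivity, the law of $(H,Y)$ is equivalent to a product measure. So the ratio is constant.

*Anti-causal type.* Suppose $H$ has (CD). As a function of $C$, it also has (AC). By (∗), the two label laws agree. Since $C$ has (AC), the two laws of $(C,Y)$ agree, contrary to assumption.

*Confounded-descendant type.* Suppose a nonconstant representation has (AC). Then there is a nonconstant indicator $f(C)$ with

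$$\mathbb E_1[f\mid Y=y]=\mathbb E_2[f\mid Y=y]=:\bar f(y).$$

Positivity gives $0<\bar f(y)<1$, so $f(c)\ne\bar f(y)$. Writing $\mu$ for the law of $C$ under $\lambda$, we have

$$\iint\big(f(c)-f(c')\big)\,\pi_1(c,y)\,\pi_2(c',y)\,\mu(dc)\,\mu(dc')=0\quad\text{for a.e. }y.\tag{A.5}$$

Here $\pi_e(c,y)=\bar\pi_e(c,y)e^{G'(c,y)}/n(c)$, where the normalizer $n$ is bounded above and away from zero and does not depend on $y$.

Fix $j$ and condition on all $B_i'$ with $i\ne j$. Let $G'_{-j}$ omit the $j$th term. Apply Lemma 10 on the space of pairs $(c,c')$, with

$$q=\bar\pi_1(c,y)\,\bar\pi_2(c',y)\exp\Big(G'_{-j}(c,y)+G'_{-j}(c',y)+t\varepsilon_j\big(u_j'(c)+u_j'(c')\big)\Big)$$

and $F=(f(c)-f(c'))/(n(c)n(c'))$. This $F$ depends on $B_j'$, which is permitted because the lemma holds for all $F$ simultaneously. The required regularity is that of $\pi_1(c,y)\pi_2(c',y)$.

The lemma inserts the factor $u_j'(c)+u_j'(c')$ into (A.5). Dividing by $m_1(y)m_2(y)$ and integrating out one variable in each term gives

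$$\int u_j'(c)\,\big(f(c)-\bar f(y)\big)\,\big(\pi_1(c\mid y)-\pi_2(c\mid y)\big)\,\mu(dc)=0$$

for all $j$ and almost every $y$. The $u_j'$ determine measures and $f\ne\bar f$, so $\pi_1(c\mid y)=\pi_2(c\mid y)$.

Thus $C$ has both signatures, and by (∗) its two laws agree. The perturbations did not change these laws. So the base model has the same law of $C$, and the same law of $Y$ given $C$, in both environments. This contradicts the assumption.

*Confounded-outcome type.* If a nonconstant representation has (AC), we again obtain (A.5). Now only its first density is perturbed. The same argument gives

$$\int u_j'(c)\,\big(f(c)-\bar f(y)\big)\,\pi_1(c\mid y)\,\mu(dc)=0$$

for all $j$. Hence $f=\bar f$, which is impossible.

If some representation has (CD), use (A.4) with $A$ the whole range and $K$ large. This gives bounded functions $f\not\equiv0$ and $f'$ of $C$ with $\int f\pi_1\,d\mu=\int f'\pi_2\,d\mu$. Both $\pi_e$ are regular, since conditional expectation given $C$ is a contraction on $L^2(\lambda)$.

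Apply Lemma 10 to two copies of the space of $c$. On the first take $q=\bar\pi_1\exp(G'_{-j}+t\varepsilon_ju_j')$ and $F=f/n$. On the second take $q=\pi_2$ and $F=-f'$. We obtain $\int u_j'f\pi_1\,d\mu=0$ for all $j$ and almost every $y$. So $f=0$, a contradiction. ∎

### A.6 Proof of Theorem 8

Choose $\gamma+1/2<\beta<\alpha'<\alpha$, with $\alpha'$ not an integer. Identify the label space with the circle $\mathbb T$. Let $k$ be one half of the periodized Bessel kernel of order $\beta$, so that

$$\hat k(n)=\tfrac12(1+4\pi^2n^2)^{-\beta/2}.$$

We use two facts from [Ste70, Ch. V]: this kernel is positive and even, and $(1-\partial^2)^{\beta/2}$ maps $C^{\alpha'}$ boundedly into $C^0$ when $\alpha'>\beta$. It follows that

$$Qh=2(1-\partial^2)^{\beta/2}h-4\int_{\mathbb T}h$$

is bounded from $C^{\alpha'}(\mathbb T)$ to $C^0(\mathbb T)$. Comparing Fourier coefficients shows that $(k-1)*Qh=h$.

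Let $C$ be a fair bit, independent of $(Z,Y)$ in the base model. Let $Z=(s,s')\in\mathbb T\times[-1,1]$ and $X=(C,Z)$, with $\lambda$ uniform. In environment 1, the base density is identically one. In environment 2, give $Y$ any smooth, positive, nonconstant density on $\mathbb T$, and set

$$p_2(v\mid y)=\begin{cases}k(s-y),&s'\ge0,\\ 3/2,&s'<0.\end{cases}$$

This is a conditional density, and it is $\gamma$-regular because $2\gamma-2\beta<-1$. The model is anti-causal and has label shift.

After the spurious perturbation, put $\eta=\sup_v\|p_1(v,\cdot)-1\|_{C^{\alpha'}}$. We have

$$\sup_v\|G(v,\cdot)\|_{C^{\alpha'}}\le\sum_j\varepsilon_j\|B_j\|_{C^{\alpha'}}.$$

So $\eta$ is almost surely finite, and it tends to zero in probability as $\sum_j\varepsilon_j\to0$. In particular, the pair is almost surely $\gamma$-regular.

For continuous $t:\mathbb T\to[0,1]$, let $A_t=\{-1/2\le s'\le t(s)\}$. Direct integration gives

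$$P_2(A_t\mid y)=\lambda(A_t)+\tfrac12\big[(k-1)*(t-\tfrac12)\big](y),\qquad P_1(A_t\mid y)=\lambda(A_t)+\Delta_t(y),$$

where $\Delta_t(y)=\int_{A_t}(p_1-1)\,d\lambda$. Moreover,

$$\|\Delta_t\|_{C^{\alpha'}}\le\eta,\qquad\|\Delta_t-\Delta_{\tilde t}\|_{C^{\alpha'}}\le\tfrac\eta2\|t-\tilde t\|_\infty.$$

If $\eta\|Q\|\le1/4$, the map $t\mapsto\frac12+2Q\Delta_t$ is a contraction of $C^0(\mathbb T;[0,1])$ into itself. At its fixed point, $P_1(A_t\mid y)=P_2(A_t\mid y)$ for every $y$. Thus $\mathbf 1_{A_t}$ has signature (AC). It depends only on $Z$, and $\lambda(A_t)\in[1/4,3/4]$, so it is not a function of $C$. ∎

### A.7 Proof of Theorem 9

*Part 1.* For the anti-causal type, $D(f^*,f^*,w)=0$. For the confounded-descendant type, $D(f^*,rf^*,1)=0$ with $r=dP_1^C/dP_2^C\le M$. So $f^*$ is feasible.

Take a sequence as in the statement. Any subsequence has a further subsequence on which $\omega_n=\omega$ is constant and $f_n,f_n'$ converge weak-$*$ in $L^\infty(\lambda)$ to some $f,f'$. Passing to the limit for each $t$ gives

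$$\int fp_1\,d\lambda=\int f'\omega p_2\,d\lambda\quad\text{for a.e. }y.$$

By (A.3) and the last step of Section A.4, $f$ is a function of $C$. Now

$$\|f_n-f^*\|_{L^2(P_1)}^2=R(f_n)-R(f^*)+2\,\mathbb E_1\big[(Y-f^*)(f_n-f^*)\big].$$

The expectation tends to $\mathbb E_1[(Y-f^*)(f-f^*)]$, which is zero because $f-f^*$ is a function of $C$. Hence $f_n\to f^*$ along this subsequence, and therefore along the whole sequence. Taking constant sequences proves that $f^*$ is the unique minimizer.

*Part 2.* Put $\Delta(y)=\int fp_1\,d\lambda-\int f'\omega p_2\,d\lambda$. If $D\le\delta$, then $|\int_0^t\Delta\,dy|\le\delta$ for all $t$. Let $h_N$ be the test function of Lemma 10, built from $B_j$. It satisfies $\mathbb E\|h_N'\|_2^2\lesssim N^2/\sigma_N^2$. Integration by parts gives

$$\Big|\int h_N\Delta\,dy\Big|\le\delta\,\|h_N'\|_1=O_P(\delta N^{\alpha+1}).$$

Apply (A.1) to the two copies used in Section A.4. Uniformly in $f,f'$ and $\omega$,

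$$\int h_N\Delta\,dy=\varepsilon_j\,\mathbb E_1\big[\chi(Y)\operatorname{Cov}_1(f,u_j\mid C,Y)\big]+o_P(N^{-\rho}).$$

Choosing $N=\lceil\delta^{-1/(\alpha+1+\rho)}\rceil$ gives the stated rate. ∎
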